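# Graph Inference from a Walk for Trees of Bounded Degree is NP-Hard to Approximate within $n^{1-\epsilon}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a string $x$ of $n$ colors, the graph inference from a walk asks for a smallest edge-colored graph in a given class whose edges can all be traversed while reading $x$. For trees of bounded degree $k\ge3$, Maruyama and Miyano showed that the problem is NP-complete with $k+1$ colors and NP-hard to approximate within any constant less than 2. We prove that, for every $k\ge 3$ and $0<\epsilon<1$, it is NP-hard with $k+1$ colors to distinguish an optimum of at most $n^\epsilon$ from an optimum of at least $n/3$. Hence the ratio $n^{1-\epsilon}$ is NP-hard to achieve. Under the Exponential Time Hypothesis, no polynomial-time algorithm achieves the ratio $o(n/(\log n\log\log n))$, whereas $O(n/\log n)$ is achievable for every fixed alphabet. We also prove the same NP-hard gap with three colors for $(k,l)$-caterpillars, for all $k,l\ge1$, bounded or not. These results answer the four open problems of Maruyama and Miyano.

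## 1 Introduction

The *trace* of a walk in an undirected edge-colored graph is the string of colors read along it. For a class $C$ of graphs, the *graph inference from a walk for $C$* is the problem of finding a graph in $C$, with as few edges as possible, in which some walk covers all edges and has a given trace $x$. We write $n$ for the length of $x$.

Aslam and Rivest [1] introduced the problem and solved it in polynomial time for linear chains and cycles. The running time was reduced to $O(n\log n)$ by Raghavan [8] and to $O(n)$ by Narisada, Hendrian, Yoshinaka and Shinohara [7]. Raghavan also proved NP-completeness of the node-minimization version for graphs of bounded degree $k\ge3$. For trees with no degree bound, Maruyama and Miyano [5] gave a linear-time algorithm.

The closest work to ours is their subsequent paper [6]. Its main result is that the problem is NP-complete for trees of bounded degree $k\ge 3$, even with $k+1$ colors. It also gives NP-completeness for $(k,l)$-caterpillars, that is, linear chains with at most $k$ hairs of length at most $l$ at each node, over an alphabet that grows with the input. For both classes it rules out constant approximation ratios below 2 unless P = NP. We know of no stronger lower bound. The paper ends with four questions:

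1. Is some constant ratio achievable for trees of bounded degree 3?
2. Is the caterpillar problem NP-complete for a constant alphabet?
3. Is some constant ratio achievable for caterpillars?
4. Is the caterpillar problem tractable when $k$ or $l$ is unbounded?

The linear chain with label $x$ is always a solution with $n$ edges. We show that it is NP-hard to find a tree of bounded degree $k\geq 3$ with fewer than $n/3$ edges, even if one with at most $n^\epsilon$ edges is promised to exist and only $k+1$ colors occur. Thus the lower bound on the ratio rises from 2 to $n^{1-\epsilon}$. Under the Exponential Time Hypothesis (ETH), we determine the best polynomial-time ratio for every fixed alphabet of at least $k+1$ colors up to a factor $O(\log\log n)$. We then obtain the same NP-hard gap for $(k,l)$-caterpillars with three colors, for all $k,l\in\{1,2,\dots,\infty\}$. So the answer to the second question is yes, and the other three answers are no unless P = NP. Both alphabet sizes are optimal, since with one color fewer the algorithm of [5] solves the problem.

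Our reductions borrow from [6] the idea of a template that is laid down first and among whose parts later substrings must choose. In [6], a bound on the number of edges forces the shape of the template. We instead force it using only the assumption that the walk is closed, in a tree of arbitrary size. This lets us repeat the string so that, for a negative instance, every repetition needs new edges.

Section 2 fixes the notation. Sections 3 and 4 treat trees of bounded degree and caterpillars, respectively. Section 5 derives the bounds on approximation ratios.

## 2 Preliminaries

The empty string is $\lambda$, and the reversal of $x$ is $x^R$. All graphs are undirected and edge-colored. A *partial walk* is a sequence of nodes $w[0],\dots,w[n]$ in which consecutive nodes are adjacent. It is *closed* if $w[0]=w[n]$, and it is a *walk* if it covers every edge. A graph *realizes* a (partial) walk for $x$ if it has one with trace $x$.

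We write $k$-Deg-Tree for the class of trees of maximum degree at most $k$. A *caterpillar* consists of a linear chain, the *backbone*, and further linear chains, the *hairs*, each attached by one end to a backbone node. The class $(k,l)$-Caterpillar allows at most $k$ hairs per node, each of length at most $l$. The value $\infty$ means that there is no bound. Each of these classes contains all linear chains and is closed under recoloring and under taking subtrees.

Let $\mathrm{red}(x)$ be the string obtained from $x$ by deleting pairs $aa$ of equal adjacent symbols as long as possible. The result does not depend on the order of deletions. The reduced strings form an infinite tree in which $\alpha$ is joined to $\mathrm{red}(\alpha a)$ by an edge of color $a$. Reading $x$ from $\lambda$ in this tree covers a subtree $F(x)$, which is the folded tree of [5, 6]. Let $f(x)$ be its number of edges.

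Let $w$ be a partial walk for $x=x_1\cdots x_n$ in a tree $T$. The *address* of a node of $T$ is the reduced label of the path from $w[0]$ to it. Nodes joined by an edge of color $a$ have addresses $\alpha$ and $\mathrm{red}(\alpha a)$, and we say that the edge *lies over* $\{\alpha,\mathrm{red}(\alpha a)\}$. In particular, $w[t]$ has address $\mathrm{red}(x_1\cdots x_t)$.

**Fact 1** *Let $w$ be a partial walk for $x$ in a tree.*

1. *$w$ covers at least $f(x)$ edges.*
2. *If $w$ is closed and $x$ crosses an edge $g$ of $F(x)$ exactly twice, then $w$ uses exactly one edge over $g$.*

The first part holds because $w$ uses an edge over every edge of $F(x)$. The second, a version of [6, Fact 1], holds because a closed partial walk crosses each edge of a tree an even number of times.

A *block* is a nonempty string $Z$ beginning with the color 0 such that $\mathrm{red}(Z)=\lambda$ and no nonempty proper prefix of $Z$ reduces to $\lambda$. The reduced forms of these prefixes then all begin with 0. We write $Z'$ for $Z$ with the colors 0 and 1 exchanged.

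## 3 Inferring a tree of bounded degree from a walk

For a class $C$, let $\mathrm{opt}_C(x)$ be the least number of edges of a graph in $C$ that realizes a walk for $x$. The decision problem GIW($C$) is the following.

**Instance:** A string $x$ and a positive integer $K$.

**Problem:** Is $\mathrm{opt}_C(x)\le K$?

**Theorem 1** *Let $k\ge3$, $0<\epsilon<1$ and $C=k$-Deg-Tree. Given a string $x$ of length $n$ over $k+1$ colors, it is NP-hard to distinguish $\mathrm{opt}_C(x)\le n^\epsilon$ from $\mathrm{opt}_C(x)\ge n/3$.*

The gap comes from the following lemma, which applies to every class of Section 2.

**Lemma 1** *Let $Z$ be a block and $x=(ZZ')^N$ with $N\geq1$.*

1. *Suppose that a tree $T$ realizes a closed walk for $Z$ from a node $o$. Take a copy of $T$ with the colors 0 and 1 exchanged, and identify the two nodes $o$. The resulting tree realizes a walk for $x$ and has at most $|Z|$ edges.*
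2. *If no tree in $C$ realizes a closed partial walk for $Z$, then $\mathrm{opt}_C(x)\ge 2Nf(Z)$.*

**Proof** (1) Traverse the two copies alternately. Each has at most $|Z|/2$ edges, since a closed walk crosses every edge at least twice.

(2) Let $w$ be a walk for $x$ in a tree $T\in C$. Put $o_i=w[i|Z|]$ for $0\le i\le 2N$, and let $w_i$ be the subwalk from $o_{i-1}$ to $o_i$. Its trace is $Z$ or $Z'$, so the hypothesis gives $o_{i-1}\ne o_i$.

Delete from $T$ all nodes of address $\lambda$, which include the nodes $o_i$. Within a remaining component, all addresses begin with the same symbol. The inner nodes of $w_i$ lie in a single component $K_i$. Its addresses begin with 0 for odd $i$ and with 1 for even $i$, so $K_i\ne K_{i+1}$.

Now contract each of these components in $T$ to one node. The result is a tree, and
$$o_0,K_1,o_1,K_2,\dots,K_{2N},o_{2N}$$
is a partial walk in it that never returns along the edge just used. Such a partial walk is a simple path. Hence the $K_i$ are pairwise distinct, and the $w_i$ are edge-disjoint. By Fact 1, each $w_i$ covers at least $f(Z)$ edges. □

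**Example.** Let $Z=01122330$. By Fact 1, a closed walk for $Z$ requires a node of degree 4. Thus $(ZZ')^N$ needs at least $8N$ edges in a tree of bounded degree 3, although 8 edges suffice without the degree bound.

We reduce from SET SPLITTING. An instance consists of three-element subsets $E_1,\dots,E_m$ of $V=\{1,\dots,s\}$. It is *splittable* if some map $\rho:V\to\{1,2\}$ is constant on no $E_j$. Deciding this is NP-complete [2, 4]. We assume that $m\ge2$ and that every element lies in some $E_j$.

**Lemma 2** *Fix $k\ge3$. From such an instance and an integer $p\ge1$, one can construct in time polynomial in $m$ and $p$ a block $Z$ over $k+1$ colors with the following properties.*

1. *$|Z|=L+2p$, where $L=O(m\log m)$ does not depend on $p$, and $p\le f(Z)\le p+O(m)$.*
2. *If the instance is splittable, then a tree of bounded degree $k$ with at most $2f(Z)$ edges realizes a closed walk for $Z$ starting at a leaf.*
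3. *If a tree of bounded degree $k$ realizes a closed partial walk for $Z$, then the instance is splittable.*

**Proof** The colors are the integers modulo $k+1$. We describe $Z$ by nested brackets.

A *pattern* is a finite, possibly empty, sequence of *brackets*, called its *members*. A bracket $\langle i:P\rangle$ has an *index* $i\in\{1,\dots,k\}$ and a pattern $P$ as its *content*. We write $\langle i\rangle$ if the content is empty. For a sequence $a=i_1\cdots i_d$ of indices, $\langle a:P\rangle$ abbreviates $\langle i_1:\cdots\langle i_d:P\rangle\cdots\rangle$. The *place* of a bracket is the sequence of indices of the brackets enclosing it, outermost first, followed by its own index.

For a color $c$, define
$$\mathrm{str}_c(\lambda)=\lambda,\qquad \mathrm{str}_c(\langle i:P\rangle Q)=(c+i)\cdot\mathrm{str}_{c+i}(P)\cdot(c+i)\cdot\mathrm{str}_c(Q).$$
The two symbols $c+i$ *open* and *close* the bracket, and $c+i$ is its color. Our string will be $Z=0\cdot\mathrm{str}_0(P)\cdot0$ for a pattern $P$. We regard the outer two symbols as one more bracket, with empty place and content $P$.

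Opening a bracket at place $i_1\cdots i_d$ leads to the address with symbols $0,\ i_1,\ i_1+i_2,\ \dots,\ i_1+\dots+i_d$. Thus opening symbols lengthen the address, closing symbols shorten it, and distinct places have distinct addresses. In particular, $Z$ is a block and $f(Z)$ is the number of distinct places. Members of a content with different indices have different colors, and none has the color of the enclosing bracket.

We build $P$ from three kinds of patterns. Lists such as $4,\dots,k$ are empty when their upper end is smaller than their lower end.

(1) *Fillers.* Let $B_0=\lambda$. For a list $S$ of indices, put
$$H_d(S)=\prod_{i\in S}\langle i:B_d\rangle,\qquad B_{d+1}=H_d(1,\dots,k-1).$$

(2) *Templates.* Let $D$ be least with $M=(k-1)^D>m$, so that $M\le(k-1)m$. Let $a_1,\dots,a_M$ be the sequences in $\{1,\dots,k-1\}^D$. They are the places of the empty brackets in the pattern $B_D$. For $\rho=1,2$, obtain $R_\rho$ from $B_D$ by giving the bracket at $a_j$ the content $G_{\rho,j}$, where
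$$\begin{array}{lll}
G_{1,j}=H_1(1,\dots,k-2), & G_{2,j}=H_0(k-1,1,\dots,k-3) & (j<M),\\
G_{1,M}=B_1, & G_{2,M}=\langle k^p\rangle.
\end{array}$$
Here $\langle k^p\rangle$ consists of $p$ nested brackets of index $k$. The brackets $\langle1:R_1\rangle$ and $\langle1:R_2\rangle$ are the *templates*.

(3) *Trips.* If $v$ is the $i$th smallest element of $E_j$, put
$$C_{j,v}=\langle i\rangle\,H_{3-i}(4,\dots,k).$$
Let $Q_v=\prod_{j:\,v\in E_j}\langle a_jk:C_{j,v}\rangle$. The bracket $\langle 1:Q_v\rangle$ is the *trip* of $v$.

Finally, let
$$P=H_0(2,\dots,k-2)\ \langle1:R_1\rangle\ \langle1:R_2\rangle\ \prod_{v=1}^s\langle1:Q_v\rangle .$$

A place $1a$ with $a\in\{1,\dots,k-1\}^d$ and $0\le d<D$ is a *junction*. The place $1a_j$ is *gate $j$*, and for $j\le m$ the place $1a_jk$ is *cell $j$*. The brackets of a trip at junctions and gates, including the trip itself, are called *routing* brackets.

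The templates contain $p+O(m)$ brackets. The trips contain $O(mD)$ brackets, but add only $O(m)$ new places. Since $D=O(\log m)$, property 1 follows.

Suppose that $\rho$ splits the instance. Take a root $o$ with one child $r$, joined to it by color 0. Give $r$ a leaf child for each index $2,\dots,k-2$. For each $\sigma\in\{1,2\}$, create a node $(\sigma,\pi)$ for every place $\pi$ that occurs in $\langle1:R_\sigma\rangle$ or in the trip of some $v$ with $\rho(v)=\sigma$. The parent of $(\sigma,1)$ is $r$, and the parent of $(\sigma,\pi i)$ is $(\sigma,\pi)$. Each edge receives the color of the corresponding bracket.

Reading each template and trip on its own side gives a closed walk for $Z$ from the leaf $o$. There are at most two edges per place. The node $r$ has $(k-3)+2$ children. A node at gate $j<M$ has $k-2$ children from its template and at most one more, of index $k$. A node at a cell has children of indices $4,\dots,k$ and at most two of $1,2,3$, because $\rho$ splits the triple. Every other node has a single child or has children only of indices less than $k$. Hence all degrees are at most $k$, which proves property 2.

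For property 3 we first classify the brackets. Call a bracket

- *last* if no later bracket has the same place;
- *full* if its content has members of $k-1$ different indices;
- *guarded* if its content has members of $k-2$ different indices, and the content of every later bracket at the same place begins with a member of yet another index.

**Claim 1** *Every bracket that is not routing is last, full or guarded.*

**Proof** The outer bracket and the members of $H_0(2,\dots,k-2)$ are last. Template brackets at junctions are full.

At gate $j<M$, the first template uses the indices $1,\dots,k-2$. The second uses $k-2$ indices less than $k$ and begins with $k-1$. The trips use only $k$. So both template brackets at this gate are guarded. The nonempty brackets in $G_{1,j}$ are full. Its empty brackets are last, since they lie deeper than those of $G_{2,j}$ and the trips leave the gate by index $k$. The brackets in $G_{2,j}$ are last as well.

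No trip reaches gate $M$. There the bracket of the first template is full, that of the second is last, and all brackets inside them are last.

Cell $j$ is the place of exactly three brackets. The $i$th uses the indices $i,4,\dots,k$ and begins with $i$, so all three are guarded. Its member $\langle i\rangle$ is last. In $H_{3-i}(4,\dots,k)$ the nonempty brackets are full, and the empty ones are last because the later fillers are shallower. □

Let $w$ be a closed partial walk for $Z$ in a tree $T$ of bounded degree $k$, and root $T$ at $w[0]$. Call an edge *inverted* if the child has a shorter address than the parent. Let $\tau$ be the largest number such that the first $\tau$ steps of $w$ cross no inverted edge.

During these steps, an opening symbol leads to a child and a closing symbol leads to the parent. A bracket opened during these steps *sits at* the node entered by its opening symbol. The members of its content, as far as they have been opened, sit at children of that node. Once its whole content has been read within these steps, $w$ is back at that node.

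**Claim 2** *Suppose that the trip of $v$ is opened within the first $\tau$ steps. Then there is $\rho(v)\in\{1,2\}$ such that every routing bracket of this trip opened within these steps sits at the same node as the bracket of $\langle1:R_{\rho(v)}\rangle$ with the same place.*

**Proof** Both templates have been read before the trip. A node at which a template bracket at a junction sits has a parent and $k-1$ children of different colors, and hence no other neighbor. Consequently:

$(*)$ If another bracket sits at this node, then each member of its content with index $i<k$, once opened within the first $\tau$ steps, sits at the same child as the template's member of index $i$.

Let the templates sit at $r_1$ and $r_2$. If $r_1=r_2$, then applying $(*)$ along $a_M$ shows that their brackets at gate $M$ sit at one node. This node has a parent and children of all $k$ indices, which is impossible. So $r_1\ne r_2$.

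The node $w[1]$ therefore has $k$ known neighbors: $w[0]$, $r_1$, $r_2$ and the $k-3$ children of indices $2,\dots,k-2$. The trip has index 1, so it sits at $r_1$ or $r_2$. This defines $\rho(v)$, and the claim follows by repeated use of $(*)$. □

**Claim 3** *$w$ crosses no inverted edge.*

**Proof** Otherwise step $\tau+1$ crosses an inverted edge $e$. As this is the first crossing of $e$, it leads from a node $u$ to a child. It thus shortens the address, and so it closes a bracket $\beta$ sitting at $u$.

Since $w$ is closed, it later returns to $u$ through $e$. That step lengthens the address to the address of $u$, so it opens a bracket $\beta'$ with the same place as $\beta$. Hence $\beta$ is not last.

Both $e$ and the parent edge of $u$ have the color of $\beta$. We find $k-1$ further edges at $u$, with pairwise different colors other than this one.

- If $\beta$ is full, its content supplies them.
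- If $\beta$ is guarded, its content supplies $k-2$ of them. The first symbol of the content of $\beta'$ is read from $u$ and supplies one more.
- If $\beta$ is routing, then by Claim 2 a template bracket sits at $u$. At a junction that bracket is full. At a gate it supplies $k-2$ edges of indices less than $k$, and $\beta$ supplies one of index $k$.

By Claim 1 these cases are exhaustive. So $u$ has degree at least $k+1$, a contradiction. □

Thus $\tau=|Z|$, and Claim 2 defines $\rho$ on all of $V$. Suppose that $\rho$ is constant on $E_j$. Then the three routing brackets at gate $j$ sit at one node, together with a template bracket. That node has a parent and $k-2$ children of indices less than $k$, so it has only one child of index $k$. All three brackets at cell $j$ sit at this child. It therefore has a parent and children of all indices $1,\dots,k$, a contradiction. Hence $\rho$ splits the instance. □

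**Proof of Theorem 1** Apply Lemma 2 with $p=L$, so that $f(Z)\ge|Z|/3$. Let $N=|Z|^{\lceil1/\epsilon\rceil}$ and $x=(ZZ')^N$. Then $n=2N|Z|$ is polynomial in $m$.

If the instance is splittable, Lemma 1(1) gives a tree with at most $|Z|\le n^\epsilon$ edges. It has bounded degree $k$, because the two copies are joined at a leaf. Otherwise Lemmas 2(3) and 1(2) give $\mathrm{opt}_C(x)\ge2Nf(Z)\ge n/3$. □

With at most $k$ colors, $F(x)$ itself has bounded degree $k$ and is optimal. As observed in [6], the number $k+1$ therefore cannot be lowered unless P = NP.

## 4 Inferring a caterpillar from a walk

The trees of Lemma 2 are not caterpillars, so we need a different block. It uses the pattern $UU^RU$ from the theory of linear chains [1], which can be laid out as three consecutive copies of one chain.

**Theorem 2** *Let $k,l\in\{1,2,\dots,\infty\}$, $0<\epsilon<1$ and $C=(k,l)$-Caterpillar. Given a string $x$ of length $n$ over three colors, it is NP-hard to distinguish $\mathrm{opt}_C(x)\le n^\epsilon$ from $\mathrm{opt}_C(x)\ge n/3$. In particular, GIW($C$) is NP-complete with three colors.*

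**Proof** Membership in NP is clear. We reduce from 3-COLORABILITY [2]. Let $G$ have vertices $1,\dots,s$ and edges $e_j=\{u_j,v_j\}$ for $1\le j\le m$, where $m\geq1$ and $u_j<v_j$.

Put $b_i=(i-1)\bmod2$, $\sigma_i=b_1\cdots b_i$ and $h=2s+m+3$. Let $g_i$ be the edge $\{\sigma_{i-1},\sigma_i\}$ of the tree of reduced strings. The *pins* of a vertex $v$ are the positions $v+2$ and $s+m+2+v$. The *station* of $e_j$ is the position $s+2+j$. Pins and stations together fill the positions $3,\dots,h-1$. Define
$$\nu=22,\quad\varphi=2112\quad\text{if }l=1,\qquad\qquad \nu=2002,\quad\varphi=211002\quad\text{if }l\ge2.$$

A *pass* is a string $b_3y_3b_4y_4\cdots y_{h-1}b_h$. We use the following passes.

(1) $U$ has $y_i=\nu$ at every station and $y_i=\lambda$ at every pin.

(2) $Q_v$ has $y_i=22$ at the two pins of $v$ and $y_i=\lambda$ at the other pins. At the station of $e_j$ it has $y_i=\varphi$ if $v=u_j$, $y_i=\lambda$ if $v=v_j$, and $y_i=\nu$ otherwise.

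Every $y_i$ reduces to $\lambda$. So a pass leads from $\sigma_2$ to $\sigma_h$ and crosses each of $g_3,\dots,g_h$ exactly once. For $p\ge1$ let $W=b_{h+2}\cdots b_{h+p+1}$, and put
$$Z=b_1\,22\,b_2\cdot UU^RU\cdot b_{h+1}\,22\,WW^R\,b_{h+1}\cdot U^R\cdot\prod_{v=1}^s\big(UU^R\,Q_vU^R\big)\cdot UU^R\cdot b_2b_1 .$$
This is a block with $f(Z)\ge p$. Its length is $L+2p$, where $L=O((s+m)^2)$ does not depend on $p$.

**Claim 4** *If $G$ is 3-colorable, then a $(1,\min(l,2))$-caterpillar realizes a closed walk for $Z$ that starts at a hairless end of the backbone.*

**Proof** Let $\chi$ be a proper coloring with values $1,2,3$. For each value $c$, form a linear chain, called *rail $c$*. Its label, from left to right, is the pass with $y_i=\nu$ at the stations of the edges $e_j$ with $\chi(u_j)=c$, and with $y_i=\lambda$ elsewhere. Attach hairs as follows.

- At a station where $\nu$ was inserted, attach a hair with label $1$ to the node following the first 2 of $\nu$.
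- At every other station, attach a hair with label $2$ if $l=1$, and with label $20$ if $l\ge2$.
- At both pins of each $v$ with $\chi(v)=c$, attach a hair with label $2$.

On every rail, $U$ can be read from the left end to the right end. So can $Q_v$ on rail $\chi(v)$. Indeed, if $v=u_j$, the inserted $\nu$ with its hair realizes $\varphi$. If $v=v_j$, then $\chi(u_j)\ne\chi(v)$, so nothing was inserted at that station.

Identify the right ends of rails 1 and 2, and the left ends of rails 2 and 3. Extend the backbone by $b_2b_1$ from the left end of rail 1, and by $b_{h+1}W$ from the right end of rail 3. Attach a hair with label 2 to the first new node of each extension.

Starting at the end of the extension $b_2b_1$, read $UU^RU$ along the three rails. After the excursion into the other extension, read $U^R$ back along rail 3. A factor $UU^R$ can lead from either of the two left ends to either of them, through the common right end of rails 1 and 2. We use it to reach the left end of rail $\chi(v)$, and read $Q_vU^R$ on that rail. The final $UU^Rb_2b_1$ leads back to the start. □

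Conversely, suppose that an $(\infty,l)$-caterpillar realizes a closed partial walk $w$ for $Z$. Passing to a subtree, we may assume that $w$ covers it. Let $B$ be its backbone. The path between two nodes of $B$ lies in $B$. Nodes outside $B$ have degree at most 2, and degree 1 if $l=1$.

Consider the two factors $22$ displayed in $Z$, the factors $22$ at pins, and the factor $11$ in each $\varphi$. Each of these crosses an edge of $F(Z)$ that is crossed nowhere else in $Z$. By Fact 1, $w$ is at the same node before and after the factor. Call this node *marked*.

**Claim 5** *Every marked node lies on $B$.*

**Proof** Each of these factors $22$ stands between $b_i$ and $b_{i+1}$ for some $i$, so its node has edges of all three colors. The same holds for $11$ when $l\ge2$, since it stands between 2 and 0. When $l=1$, the node of $11$ has edges of colors 1 and 2, so it is not a leaf. □

**Claim 6** *At most three edges of $B$ lie over $g_{s+3}$.*

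**Proof** Let $A\subseteq B$ be the path between the nodes marked by the two displayed factors $22$. Their addresses are $\sigma_1$ and $\sigma_{h+1}$. The subwalk for $b_2UU^RUb_{h+1}$ covers $A$ and crosses $g_{s+3}$ three times. So at most three edges of $A$ lie over $g_{s+3}$.

The string $Z$ crosses each of $g_2$ and $g_{h+1}$ exactly twice. By Fact 1, only one edge lies over each of them, and both these edges belong to $A$. A continuation of $B$ beyond an end of $A$ would need another such edge in order to reach $g_{s+3}$. □

Let $c_v(i)$ be the edge over $g_i$ used by the subwalk for $Q_v$. Let $A_v$ be the path from the marked node at the first pin of $v$ to the marked node at the second. It lies in $B$ and is covered by the subwalk for $Q_v$. For each $i$ with $s+3\le i\le s+m+3$, it must contain an edge over $g_i$. Hence it contains exactly one, namely $c_v(i)$, and it crosses these edges in increasing order of $i$, each from address $\sigma_{i-1}$ to address $\sigma_i$.

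Color $v$ by the edge $c_v(s+3)$. By Claim 6, at most three colors are used. Suppose that $u=u_j$ and $v=v_j$ receive the same color. Then $A_u$ and $A_v$ are subpaths of $B$ that cross a common edge in the same direction. From that edge on, one is an initial part of the other. Therefore $c_u(i)=c_v(i)$ for $s+3\le i\le s+m+3$.

Let $i$ be the station of $e_j$. Since $Q_v$ has $y_i=\lambda$, the edges $c_v(i)$ and $c_v(i+1)$ meet at a node $z$ of address $\sigma_i$. They are edges of $B$ with colors 0 and 1. The subwalk for $Q_u$ enters $z$ through $c_u(i)=c_v(i)$ and then reads $\varphi$. The first symbol of $\varphi$ leads along an edge of color 2 to a marked node. By Claim 5, this is a third edge of $B$ at $z$, which is impossible. So $G$ is 3-colorable.

Now take $p=L$, $N=|Z|^{\lceil1/\epsilon\rceil}$ and $x=(ZZ')^N$. If $G$ is 3-colorable, the two copies in Lemma 1(1) are joined at ends of their backbones. They form a member of $C$ with at most $|Z|\le n^\epsilon$ edges. Otherwise Lemma 1(2) gives $\mathrm{opt}_C(x)\ge2Nf(Z)\ge n/3$. □

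With at most two colors, $F(x)$ is a linear chain and is optimal. So three colors are necessary in Theorem 2 unless P = NP.

## 5 Approximability

An algorithm has *ratio* $r(n)$ for $C$ if, for every string $x$ of length $n$, it returns a solution in $C$ with at most $r(n)\cdot\mathrm{opt}_C(x)$ edges. Constants in this section may depend on the class and on the alphabet.

**Theorem 3** *Let $0<\epsilon<1$. Unless P = NP, no polynomial-time algorithm has ratio $n^{1-\epsilon}$ for $k$-Deg-Tree with $k+1$ colors, where $k\ge3$, or for $(k,l)$-Caterpillar with three colors, where $1\le k,l\le\infty$.*

**Proof** Apply Theorem 1 or 2 with $\epsilon/2$. On a positive instance, such an algorithm returns at most $n^{1-\epsilon/2}$ edges, which is less than $n/3$ for large $n$. □

Exhaustive search gives a slightly sublinear ratio.

**Theorem 4** *For a fixed alphabet $\Sigma$ and each class $C$ of Section 2, GIW($C$) is solvable in time $2^{O(K)}n$. Moreover, a polynomial-time algorithm has ratio $O(n/\log n)$ for $C$.*

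**Proof** There are $2^{O(K)}$ rooted ordered trees with at most $K$ edges colored from $\Sigma$. Membership in $C$ can be tested in time polynomial in $K$. We test in time $O(Kn)$ whether a tree realizes a partial walk for $x$, by maintaining the set of nodes at which the prefix read so far can end. A smallest tree in $C$ that passes this test is covered by the partial walk, since $C$ is closed under subtrees.

For the approximation, run this search with $K=\lceil\log_2 n\rceil$. If it succeeds, we have an optimal solution. Otherwise $\mathrm{opt}_C(x)>\log_2n$, and we return the linear chain with label $x$. □

We finally show that Theorem 4 is close to optimal for trees of bounded degree. ETH asserts that, for some $\gamma>0$, 3-SAT with $t$ variables cannot be solved in time $O(2^{\gamma t})$. Impagliazzo, Paturi and Zane [3] showed that ETH implies the same statement when $t$ is the number of clauses. It also implies this statement for 3-COLORABILITY, with $t$ the number of vertices plus edges.

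The statement carries over to SET SPLITTING, with $t$ the number of triples, by the following standard linear reduction. Assume that every clause has three distinct literals. Take an element for each literal, and one further element $z$ whose side means "false". For each clause $a\vee b\vee c$, introduce a new variable $y$ and the triples $\{a,b,y\}$ and $\{\bar y,c,z\}$. For every variable $y$, old or new, force $y$ and $\bar y$ apart using fresh elements $q_1,q_2,q_3$, the three triples $\{y,\bar y,q_i\}$, and the triple $\{q_1,q_2,q_3\}$. The two triples of a clause can then be split exactly when one of its literals is true.

**Theorem 5** *Assume ETH.*

1. *For $k\ge3$, no polynomial-time algorithm has ratio $o(n/(\log n\log\log n))$ for $k$-Deg-Tree with $k+1$ colors.*
2. *For $k\ge3$, GIW($k$-Deg-Tree) with $k+1$ colors cannot be solved in time $2^{o(K)}n^{O(1)}$.*
3. *For $1\le k,l\le\infty$, no polynomial-time algorithm has ratio $o(n/\log^2n)$ for $(k,l)$-Caterpillar with three colors.*

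**Proof** (1) Suppose that an algorithm has such a ratio $r(n)$ and runs in time $O(n^c)$. Let $\gamma$ be the constant above for SET SPLITTING, and put $\delta=\gamma/(2c)$. Apply Lemma 2 with $p=L$, and let $x=(ZZ')^N$ with $N=2^{\lceil\delta m\rceil}$. Since $\log_2 n\ge\delta m$,
$$|Z|=O(m\log m)=O(\log n\log\log n).$$
On a splittable instance, the algorithm returns at most $r(n)|Z|=o(n)$ edges. On any other instance, it returns at least $n/3$ edges. For large $m$ this decides SET SPLITTING in time $2^{\gamma m/2}m^{O(1)}$, a contradiction.

(2) Take $p=1$, $N=3$ and $K=4f(Z)=O(m)$. By Lemmas 1 and 2, the optimum is at most $K$ for a splittable instance and at least $6f(Z)$ otherwise. As $n=O(m\log m)$, the assumed algorithm would decide SET SPLITTING in time $2^{o(m)}$.

(3) Argue as in (1), with the constant for 3-COLORABILITY, the block of Theorem 2 with $p=L$, and $N=2^{\lceil\delta(s+m)\rceil}$. Now $|Z|=O((s+m)^2)=O(\log^2n)$. □

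## Concluding Remarks

For trees of bounded degree $k\ge3$ and for all the classes $(k,l)$-Caterpillar, the graph inference from a walk is NP-hard to approximate within $n^{1-\epsilon}$. This holds as soon as the alphabet is large enough that the folded tree can leave the class. We leave three questions.

1. For trees of bounded degree over a fixed alphabet, can the factor $\log\log n$ between Theorems 4 and 5 be removed? For caterpillars the remaining factor is $\log n$.
2. Does the gap persist if the algorithm may exceed the degree bound by a constant? Lemma 2 relies on the exact bound.
3. Does a similar gap hold for general graphs of bounded degree [8]? Lemma 1 does not extend to them, because a single cycle realizes $(ZZ')^N$ for every $N$.
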